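# Limits of Weak Argumentation Semantics: Odd Cycles and Optimal Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak semantics for abstract argumentation accept arguments whose undefeated attackers are deemed irrelevant. We ask which attackers such a semantics has to ignore and how cheap reasoning with it can be. We call a semantics *well-behaved* if it is conflict-free, retains all stable extensions, and satisfies directionality, meaningless reduct and the separation property. Weakly preferred semantics is an example. First, we give a framework with 14 arguments in which the reduct of every conflict-free set has an argument on no odd simple cycle. This refutes a conjecture of Dyrkolbotn on weak admissibility, and a variant shows that every well-behaved semantics ignores attackers arbitrarily far from all odd cycles. No such framework exists if one argument meets all cycles. Second, credulous acceptance is $\Sigma_2^p$-hard and skeptical acceptance is $\Pi_2^p$-hard under every well-behaved semantics. Third, we construct a well-behaved vacuous reduct semantics that attains these bounds and also satisfies reinstatement, modularization, I-maximality and neglection of self-attackers. Under weakly preferred semantics both problems are PSPACE-complete.

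## 1 Introduction

Abstract argumentation frameworks (AFs) [11] model a debate as a directed graph of arguments and attacks. Under the classical semantics, an odd cycle that nobody resolves blocks every argument it attacks. Weak semantics avoid this by letting an extension ignore some of its attackers. The best known is weakly preferred semantics [3], which has good formal properties [4, 5] but PSPACE-complete reasoning problems [13].

Vacuous reduct semantics [18, 6] offer a cheaper route. A base condition proposes a set of arguments, and a vacuity condition checks that nothing of interest is left in its reduct. Blümel and Thimm [7] study which principles such a combination inherits. They find that undisputed semantics, the motivating instance, violates modularization, meaningless reduct, I-maximality, neglection of self-attackers and the separation property. This raises two questions about the whole approach.

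The first is *which attackers must be ignored*. The usual justification for ignoring an attacker is that it defeats itself through an odd cycle. Dyrkolbotn [14] conjectured that weak admissibility fits this explanation: if an AF has no non-empty weakly admissible set, then each of its arguments lies on an odd cycle. The second is *what the principles cost*. Is PSPACE-hardness the price of satisfying them, or can a vacuity condition of low complexity deliver them all?

We answer both questions for all finite AFs and all *well-behaved* semantics. These are the conflict-free semantics that retain all stable extensions and satisfy directionality, meaningless reduct and the separation property. We contribute the following.

- We refute Dyrkolbotn's conjecture, with cycles understood as simple cycles, and show that it holds for closed walks. The failure is not specific to weak admissibility: every well-behaved semantics ignores attackers at arbitrarily large distance from all odd cycles. The underlying obstruction cannot occur if a single argument meets all cycles (Section 3).
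- We derive complexity lower bounds from the principles alone. For every well-behaved semantics, verification is coNP-hard, credulous acceptance is $\Sigma_2^p$-hard and skeptical acceptance is $\Pi_2^p$-hard. With conflict-freeness as base condition, the only well-behaved vacuous reduct semantics is weakly preferred semantics (Section 4).
- We attain all three bounds with a vacuous reduct semantics whose base condition is context-free. It satisfies nine of the thirteen principles in [7], and no well-behaved semantics satisfies any of the other four (Section 5).

Section 2 fixes notation, Section 6 compares with earlier work and Section 7 concludes. Proofs not given in the text are in the appendix.

## 2 Preliminaries

An *AF* is a pair $F=(A,R)$, where $A$ is a finite subset of a fixed infinite universe of arguments and $R\subseteq A\times A$. We write $a\to b$ for $(a,b)\in R$, and $E^+$ for the set of arguments attacked by $E\subseteq A$. The restriction of $F$ to $S$ is $F{\downarrow_S}$, and $F-S=F{\downarrow_{A\setminus S}}$. The *reduct* is $F^E=F-(E\cup E^+)$. A set $U$ is *unattacked* if no argument outside $U$ attacks a member of $U$.

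Paths, cycles and walks are directed, and their length is the number of attacks. A *cycle* repeats no argument, whereas a *closed walk* may. A self-attack is a cycle of length one. Distances are measured in the underlying undirected graph. SCC stands for strongly connected component.

A set $E$ is *conflict-free* if $E\cap E^+=\emptyset$, and it *defends* $a$ if all attackers of $a$ are in $E^+$. A conflict-free set is *admissible* if it defends its members and *stable* if its reduct is empty. The *preferred* extensions are the maximal admissible sets. By Richardson's theorem [16], every AF without odd cycles has a stable extension.

A *semantics* $\sigma$ assigns to each AF a set $\sigma(F)\subseteq 2^A$ of extensions. Examples are $\mathsf{cf}$, $\mathsf{adm}$, $\mathsf{stb}$ and $\mathsf{pr}$ for the notions above. We call $F$ *$\sigma$-vacuous* if $\sigma(F)\subseteq\{\emptyset\}$.

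**Definition 1** ([18, 6]). The *vacuous reduct semantics* with base condition $\sigma$ and vacuity condition $\tau$ is
$$\mathrm{vac}_\sigma(\tau)(F)=\{E\in\sigma(F)\mid F^E\text{ is }\tau\text{-vacuous}\}.$$

*Undisputed* semantics is $\mathrm{vac}_{\mathsf{cf}}(\mathsf{adm})$. A conflict-free set $E$ is *weakly admissible* if none of its attackers belongs to a weakly admissible set of $F^E$ [3]. The maximal such sets are the *weakly preferred* extensions $\mathsf{pr}^w(F)$. We use the known identity [4, 6]
$$\mathsf{pr}^w=\mathrm{vac}_{\mathsf{cf}}(\mathsf{pr}^w).\tag{1}$$

Each of the following principles is a condition on a semantics $\sigma$, required for all AFs $F$. Apart from stable inclusion they are taken from [7], and they go back to [2, 4, 8].

**Principle 1** (conflict-freeness). $\sigma(F)\subseteq\mathsf{cf}(F)$.

**Principle 2** (existence). $\sigma(F)\ne\emptyset$.

**Principle 3** (stable inclusion). $\mathsf{stb}(F)\subseteq\sigma(F)$.

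**Principle 4** (directionality). $\sigma(F{\downarrow_U})=\{E\cap U\mid E\in\sigma(F)\}$ for every unattacked $U$.

**Principle 5** (meaningless reduct). $F^E$ is $\sigma$-vacuous for every $E\in\sigma(F)$.

**Principle 6** (separation property). If $U$ is unattacked and $F{\downarrow_U}$ is $\sigma$-vacuous, then $\sigma(F)=\sigma(F-U)$.

**Definition 2.** A semantics is *well-behaved* if it satisfies conflict-freeness, stable inclusion, directionality, meaningless reduct and the separation property.

Preferred semantics satisfies the first four of these. The separation property is what makes a semantics weak. The next statement is essentially known [5, 8, 13]; we derive it from (1) in the appendix.

**Proposition 1.** *Weakly preferred semantics is well-behaved.*

For an argument $v$ of an AF $G$, let $G_v$ be $G$ with a new argument $d$ and the single new attack $v\to d$.

**Lemma 1.** *Let $\sigma$ be well-behaved.*

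1. *$\sigma$ satisfies existence. This needs only stable inclusion and directionality.*
2. *Every SCC of a $\sigma$-vacuous AF contains an odd cycle. Hence each of its arguments lies on a cycle and on a closed walk of odd length.*
3. *If $G$ is $\sigma$-vacuous, then $\sigma(G_v)=\{\{d\}\}$ for every argument $v$ of $G$.*
4. *If $F$ has no odd cycle, then $\sigma(F)=\mathsf{stb}(F)$.*

By item 3, any argument of a $\sigma$-vacuous AF is an attacker that $\sigma$ ignores.

**Example 1.** Let $G$ be a 3-cycle. Every non-empty conflict-free set leaves a single unattacked argument in its reduct. So $G$ is vacuous under every well-behaved semantics, and every such semantics accepts $d$ in $G_v$.

Finally, *verification* asks whether a given set is an extension of a given AF. *Credulous* and *skeptical acceptance* ask whether a given argument is in some extension and in every extension, respectively.

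## 3 Ignored attackers and odd cycles

Richardson's theorem blames odd cycles for the absence of stable extensions. One may hope that this blame can be localised, so that some conflict-free set leaves only arguments on odd cycles in its reduct. By (1), Dyrkolbotn's conjecture would imply this. We show that it is false.

**Definition 3.** For $k\ge1$, the AF $F_k$ has the following attacks and the $4k+10$ arguments occurring in them:
$$z_1\to z_2\to z_3\to z_4\to z_5\to z_1,$$
$$z_1\to b\to\bar b\to h\to z_3,\qquad z_4\to a\to\bar a\to g\to z_1,$$
$$b\to w_1\to\dots\to w_{2k-1}\to g,\qquad a\to u_1\to\dots\to u_{2k}\to h.$$
We call the $w_i$ and $u_i$ the *ear arguments*.

There are four cycles without ear arguments. Each consists of a route from $z_1$ to $z_3$ of length 2 or 4, the attack $z_3\to z_4$, and a route from $z_4$ to $z_1$ of length 2 or 4. All four are odd.

The only attacker of $b$ and the only target of $g$ is $z_1$. So the only cycle through any $w_i$ is $z_1,b,w_1,\dots,w_{2k-1},g$, of length $2k+2$. Likewise, the only cycle through any $u_i$ is $z_3,z_4,a,u_1,\dots,u_{2k},h$, of length $2k+4$. Thus no ear argument lies on an odd cycle, and $w_k$ and $u_k$ have distance at least $k$ from every odd cycle.

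The construction works as follows. Once the ear arguments are decided, the status of $b$ controls whether $a$ keeps its odd cycles, and the status of $a$ controls whether $b$ keeps its own. These two dependencies cannot be satisfied together.

**Lemma 2.** *Let $E\in\mathsf{cf}(F_k)$ and $G=F_k^E$. Then $G$ is not empty. If $G$ contains an odd cycle and each argument of $G$ lies on a cycle of $G$, then $G$ contains $w_k$ or $u_k$.*

*Proof.* Suppose $E$ is stable. If $z_1\in E$, we obtain in turn $z_2,b\notin E$, $\bar b\in E$, $h\notin E$, $z_3\in E$, $z_4\notin E$ and $z_5\in E$, which conflicts with $z_1$. If $z_1\notin E$, we obtain $z_2\in E$, $z_3\notin E$, $z_4\in E$, $z_5,a\notin E$, $\bar a\in E$ and $g\notin E$, so $E$ does not attack $z_1$. Hence $G$ is not empty.

Now let $G$ satisfy the two hypotheses and contain neither $w_k$ nor $u_k$. Each ear argument lies on only one cycle, so $G$ contains no ear argument. An ear argument is therefore in $E$ exactly if its unique attacker is not. This gives
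$$w_{2k-1}\in E\iff b\notin E,\qquad u_{2k}\in E\iff a\in E.$$
All cycles of $G$ are among the four odd ones. So $G$ contains all or none of $b,\bar b,h$, and all or none of $a,\bar a,g$. It also contains $z_1,z_3,z_4$. Consequently $g,h\notin E$ and $a,b\notin E^+$.

Suppose $b\notin E$. Then $b$ is in $G$, and so is $h$. Hence $u_{2k}\notin E$ and $a\notin E$. Then $a$ is in $G$, and so is $g$. But $w_{2k-1}\in E$ attacks $g$, a contradiction.

Suppose $b\in E$. Then $h$ is not in $G$, so $E$ attacks $h$. As $\bar b\notin E$, we get $u_{2k}\in E$ and $a\in E$. Then $g$ is not in $G$, so $E$ attacks $g$. But neither $\bar a$ nor $w_{2k-1}$ is in $E$, a contradiction. ∎

**Theorem 1.** *For every conflict-free set $E$ of the 14-argument AF $F_1$, some argument of $F_1^E$ lies on no odd cycle of $F_1^E$.*

*Proof.* Otherwise Lemma 2 puts an ear argument into the reduct, and no ear argument lies on an odd cycle. ∎

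**Corollary 1.** *If $\sigma$ satisfies conflict-freeness, existence and meaningless reduct, then some $\sigma$-vacuous AF has an argument on no odd cycle. In particular, Dyrkolbotn's conjecture is false.*

*Proof.* Take $F_1^E$ for any $E\in\sigma(F_1)$. The $\mathsf{pr}^w$-vacuous AFs are those without non-empty weakly admissible sets. ∎

If "odd cycle" is read as "closed walk of odd length", the conjecture is true by Proposition 1 and Lemma 1(2). For simple cycles, it cannot be saved by admitting arguments that are close to an odd cycle, or by moving to another well-behaved semantics.

**Theorem 2.** *Let $\sigma$ be well-behaved and $k\ge1$. There is a $\sigma$-vacuous AF $G$ with at most $4k+10$ arguments that has an argument $v$ at distance at least $k$ from every odd cycle. The only $\sigma$-extension of $G_v$ is $\{d\}$, which leaves its attacker $v$ undefeated.*

*Proof.* Take $E\in\sigma(F_k)$ and $G=F_k^E$. Then $G$ is $\sigma$-vacuous, and it is non-empty by Lemma 2. By Lemma 1(2) it satisfies the hypotheses of Lemma 2, so we can take $v\in\{w_k,u_k\}$. The last claim is Lemma 1(3). ∎

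For weak admissibility there is also a smaller explicit counterexample.

**Example 2.** Let $H$ have nine arguments and the attacks
$$c\to q,e,r;\quad q\to t,e,s;\quad e\to y;\quad y\to t,p;\quad r\to s,v;\quad v\to p;\quad t,p,s\to c.$$
The only cycle through $v$ is $c,r,v,p$, which is even. We verify in the appendix that $H$ has no non-empty weakly admissible set.

All cycles of $H$ pass through $c$, whereas two arguments, such as $z_1$ and $z_3$, are needed to meet all cycles of $F_1$. This difference is essential, and Theorem 1 is optimal in this respect.

**Theorem 3.** *If some argument lies on all cycles of $F$, then $F$ has a conflict-free set $E$ such that every argument of $F^E$ lies on an odd cycle of $F^E$.*

The proof applies Sperner's lemma to a cube whose coordinates are paths of $F$.

## 4 Principle-based lower bounds

Hardness is usually proved for one semantics at a time. We give a reduction that works for all well-behaved semantics at once. It modifies the reduction of Dunne and Bench-Capon [12] so that every unintended choice leaves a stable extension in its reduct.

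Let $\Phi=\forall X\exists Y\varphi$ with $\varphi$ in conjunctive normal form. Deciding the truth of such formulas is $\Pi_2^p$-complete. Let $U$ be the set of literals over $X$. Let $M$ consist of the literals over $Y$, the clauses of $\varphi$ and an argument $t$. The AF $F_\Phi$ has the arguments $U\cup M\cup\{p,q\}$ and the following attacks:

- complementary literals attack each other, and each literal attacks the clauses containing it;
- each clause attacks $t$;
- $p$ attacks all of $M$, each member of $M$ attacks $q$, and both $q$ and $t$ attack $p$.

We identify an assignment to $X$ with its set $\alpha\subseteq U$ of true literals.

**Lemma 3.** *Let $K=F_\Phi^\alpha$ for an assignment $\alpha$ to $X$. For every non-empty $E\in\mathsf{cf}(K)$, either $K^E$ has a non-empty stable extension, or $E$ is stable in $K$ and contains $t$. Moreover, $K$ has a stable extension iff $\alpha$ extends to a model of $\varphi$.*

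**Theorem 4.** *Let $\sigma$ satisfy conflict-freeness, stable inclusion, directionality and meaningless reduct. Then verification is coNP-hard and skeptical acceptance is $\Pi_2^p$-hard under $\sigma$. If $\sigma$ also satisfies the separation property, then credulous acceptance is $\Sigma_2^p$-hard.*

*Proof.* The reduct of a $\sigma$-extension has no non-empty stable extension, by meaningless reduct and stable inclusion. Hence the $\sigma$-extensions of $F_\Phi{\downarrow_U}$ are exactly the assignments to $X$. By directionality these are exactly the sets $E\cap U$ with $E\in\sigma(F_\Phi)$.

Let $E\in\sigma(F_\Phi)$, $\alpha=E\cap U$ and $K=F_\Phi^\alpha$. Then $E\setminus U$ is conflict-free in $K$, and its reduct in $K$ is $F_\Phi^E$. By Lemma 3 there are two cases.

- If $\alpha$ extends to a model of $\varphi$, then $K$ has a non-empty stable extension. So $E\setminus U\neq\emptyset$, and therefore $t\in E$.
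- Otherwise $K$ has no stable extension, and $E=\alpha$.

Thus $t$ is skeptically accepted iff $\Phi$ is true. For $X=\emptyset$, we have $\emptyset\in\sigma(F_\Phi)$ iff $\varphi$ is unsatisfiable.

Now assume the separation property and let $F'=(F_\Phi)_t$. The arguments of $F_\Phi$ form an unattacked set of $F'$. If $\Phi$ is true, then by directionality every extension of $F'$ contains $t$, and so none contains $d$.

If $\Phi$ is false, then some assignment $\alpha$ is an extension of $F_\Phi$, and $K=F_\Phi^\alpha$ is $\sigma$-vacuous. By directionality, $\alpha$ or $\alpha\cup\{d\}$ is an extension of $F'$. The reduct of $\alpha$ in $F'$ is $K_t$, which is not $\sigma$-vacuous by Lemma 1(3). So $\alpha\cup\{d\}\in\sigma(F')$. Thus $d$ is credulously accepted iff $\Phi$ is false. ∎

Credulous acceptance under preferred semantics is in NP. Adding the separation property to the other four principles therefore costs a level of the polynomial hierarchy, however it is done.

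Before attaining these bounds, we show that repairing undisputed semantics by a better vacuity condition leads back to PSPACE. We include two further principles.

**Principle 7** (I-maximality). No member of $\sigma(F)$ is a proper subset of another.

**Principle 8** (modularization). If $E\in\sigma(F)$ and $E'\in\sigma(F^E)$, then $E\cup E'\in\sigma(F)$.

**Proposition 2.** *Let $\tau$ be any semantics. If $\mathrm{vac}_{\mathsf{cf}}(\tau)$ satisfies existence and at least one of meaningless reduct, I-maximality and modularization, then $\mathrm{vac}_{\mathsf{cf}}(\tau)=\mathsf{pr}^w$.*

This strengthens the result of [6] that $\mathsf{pr}^w$ is the unique solution of (1). It explains why undisputed semantics fails all three principles, and it shows that we must change the base condition.

## 5 A vacuous reduct semantics of optimal complexity

Any semantics can be written as a vacuous reduct semantics by moving all the work into the base condition. Following [7], we rule this out by asking for a base condition that is context-free.

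**Principle 9** (context-freeness). If $E\in\sigma(F)$ and $E\subseteq S\subseteq A$, then $E\in\sigma(F{\downarrow_S})$.

Our base condition lies between admissibility and conflict-freeness. An attacker may be ignored, but only if it was given up at an earlier stage.

**Definition 4.** Let $F$ have no self-attackers and let $E\in\mathsf{cf}(F)$. A *layering* of $E$ is a map $\rho:A\setminus E^+\to\mathbb N$ such that for every attack $b\to a$ with $a\notin E^+$:

- **(L1)** if $b\in E^+$, then $b$ is attacked by some $e\in E$ with $\rho(e)\le\rho(a)$;
- **(L2)** if $b\notin E^+$, then $\rho(b)\le\rho(a)$, and the inequality is strict if $a\in E$.

Let $\mathsf{lay}(F)$ be the set of conflict-free sets that have a layering. Let $\mathsf{loc}(F)$ be the union of $\mathsf{adm}(F{\downarrow_C})$ over all SCCs $C$ of $F$.

For an arbitrary AF $F$, put $\mathsf{lay}(F)=\mathsf{lay}(F^\circ)$ and $\mathsf{loc}(F)=\mathsf{loc}(F^\circ)$, where $F^\circ$ is $F$ with its self-attackers deleted. *Layered preferred semantics* is
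$$\mathsf{lp}=\mathrm{vac}_{\mathsf{lay}}(\mathsf{loc}).$$

**Example 3.** Let a 3-cycle attack $d$, and let $d$ attack $e$. The sets $\emptyset$, $\{d\}$ and $\{e\}$ are all undisputed. The set $\{d\}$ has the layering with value 0 on the cycle and value 1 on $d$. Its reduct is the cycle, which is $\mathsf{loc}$-vacuous. In the reducts of $\emptyset$ and $\{e\}$, the argument $d$ forms an SCC of its own, so neither set is in $\mathsf{lp}$.

**Proposition 3.** *The semantics $\mathsf{lay}$ is context-free, and its verification problem is in P.*

**Principle 10** (reinstatement). Every $E\in\sigma(F)$ contains all arguments it defends.

**Principle 11** (neglection of self-attackers). $\sigma(F)=\sigma(F^\circ)$.

**Theorem 5.** *Layered preferred semantics is well-behaved. It also satisfies existence, reinstatement, I-maximality, modularization and neglection of self-attackers. Every $\mathsf{lp}$-extension is undisputed, and every admissible set is contained in an $\mathsf{lp}$-extension.*

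**Theorem 6.** *Under $\mathsf{lp}$, verification is coNP-complete, credulous acceptance is $\Sigma_2^p$-complete and skeptical acceptance is $\Pi_2^p$-complete. Each of these problems reduces in polynomial time to the same problem for any other well-behaved semantics.*

*Proof.* A reduct fails to be $\mathsf{loc}$-vacuous iff, after deleting self-attackers, one of its SCCs has a non-empty admissible set. This is an NP property, so verification is in coNP by Proposition 3. Guessing an extension gives the other two upper bounds. The rest follows from Theorems 4 and 5. ∎

The list in [7] contains four principles that $\mathsf{lp}$ violates, and so does every well-behaved semantics. By Lemma 1(4), two mutually attacking arguments have exactly their two stable extensions. This violates *single-status* (there is exactly one extension) and *abstention* (an argument accepted by one extension and attacked by another is left open by a third). In Example 1, the extension $\{d\}$ violates *admissibility*. It is not an extension of the restriction to $\{v,d\}$, which violates context-freeness.

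## 6 Discussion

The closest work is the principle-based analysis of Blümel and Thimm [7], which gives criteria for inheriting single principles and treats undisputed semantics as a case study. Our results concern which combinations of principles can be achieved at all, and at what cost. Their earlier paper [6] approximates weakly preferred semantics by iterating the vacuous reduct construction, with a complexity that climbs the polynomial hierarchy. Theorems 5 and 6 show that the principles considered here do not require this climb.

The idea of confining ignored attackers to odd cycles is taken from Dyrkolbotn [14], who constructs weakly admissible semantics that only ignore attacks from certain odd cycles. Theorem 2 shows that no semantics with this property is well-behaved.

Layered preferred semantics combines two known ideas. Evaluating SCCs while disregarding undecided arguments upstream underlies the qualified semantics of Dauphin, Rienstra and van der Torre [9] and the undecidedness blocking of Dondio and Longo [10]. Building extensions from admissible sets of successive reducts underlies modularization [4] and serialisation [17]. What we add is a vacuous reduct semantics that satisfies the principles together, with a proof that its complexity is optimal.

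Our results have limits. Layered preferred semantics ignores some attackers that weak admissibility takes seriously. For instance, the reduct $H^{\{v\}}$ in Example 2 is $\mathsf{loc}$-vacuous but has the weakly preferred extension $\{e,r\}$. Also, Theorems 2 and 4 say nothing about semantics that give up meaningless reduct, such as undisputed semantics or the recent tenability semantics [1].

## 7 Conclusion

Odd cycles do not account for the attackers that a well-behaved semantics has to ignore, although odd closed walks do. The optimal complexity of acceptance under a well-behaved semantics is the second level of the polynomial hierarchy, and a vacuous reduct semantics with a context-free base attains it. It remains open how hard it is to compute the set in Theorem 3, and whether the same bounds are optimal in assumption-based argumentation.

## A Omitted Proofs of Section 2

For an unattacked set $U$ of $F$ and a set $E\subseteq A$, write
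$$E_1=E\cap U,\quad E_2=E\setminus U,\quad F_{(1)}=F{\downarrow_U},\quad F_{(2)}=F-(U\cup E_1^+).$$
Then $E\in\mathsf{cf}(F)$ iff $E_i\in\mathsf{cf}(F_{(i)})$ for $i=1,2$. In that case $F_{(1)}^{E_1}$ is an unattacked part of $F^E$, and deleting it leaves $F_{(2)}^{E_2}$.

We say that $\sigma$ *splits* if, for all such $F$, $U$ and $E$,
$$E\in\sigma(F)\iff E_1\in\sigma(F_{(1)})\text{ and }E_2\in\sigma(F_{(2)}).\tag{2}$$
If $\sigma$ splits and satisfies existence, then it satisfies directionality, since each $E_1\in\sigma(F_{(1)})$ can be completed by some $E_2$. It also satisfies the separation property: if $\sigma(F_{(1)})=\{\emptyset\}$, then (2) forces $E_1=\emptyset$, and so $F_{(2)}=F-U$.

**Proof of Proposition 1.** Existence holds because $\emptyset$ is weakly admissible. Conflict-freeness, stable inclusion and meaningless reduct follow from (1). It remains to show that $\mathsf{pr}^w$ splits.

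We prove by induction on $|A|$ both (2) and the claim that $F$ is $\mathsf{pr}^w$-vacuous iff $F{\downarrow_U}$ and $F-U$ are. For non-empty conflict-free $E$, statement (2) follows from (1) and the claim for the smaller AF $F^E$. By existence, $F$ therefore has a non-empty extension iff either $F{\downarrow_U}$ has one, or $F{\downarrow_U}$ is vacuous and $F-U$ has one. This is the claim for $F$. By (1), it gives (2) for $E=\emptyset$. ∎

**Proof of Lemma 1.** (1) The empty set is stable in the empty AF. Now apply directionality with $U=\emptyset$.

(2) Let $G$ be non-empty and $\sigma$-vacuous, and let $C$ be an unattacked SCC. By directionality $G{\downarrow_C}$ is $\sigma$-vacuous, and by the separation property so is $G-C$. By induction every SCC of $G$ is $\sigma$-vacuous. It therefore has no stable extension, and by Richardson's theorem it contains an odd cycle.

Every argument of such an SCC lies on a cycle. It also has a closed walk that visits the odd cycle, and inserting that cycle changes the parity of the walk.

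(3) By the separation property, $\sigma(G_v)=\sigma((\{d\},\emptyset))$. This set contains $\{d\}$ by stable inclusion. By meaningless reduct it then cannot contain $\emptyset$.

(4) By meaningless reduct and item 2, the reduct of every extension is empty. Together with conflict-freeness and stable inclusion, this gives the claim. ∎

## B Omitted Proofs of Section 3

**Verification of Example 2.** By (1), it suffices to refute that some non-empty $E\in\mathsf{cf}(H)$ has a $\mathsf{pr}^w$-vacuous reduct $G$. By Lemma 1(2), every argument of $G$ would lie on a cycle of $G$.

If $c$ is not in $G$, then $G$ is acyclic, hence empty, and $E$ is stable. If $c\in E$, then $q,r\notin E$, so $s\in E$, a conflict. If $c\notin E$, then $q\in E$, so $e,t,s\notin E$, $y\in E$ and $p\notin E$, and $E$ does not attack $c$. Hence $c$ is in $G$ and $E\subseteq\{q,e,r,y,v\}$.

If $q\in E$, then $E$ attacks $t,s,e$. The argument $y$ would be unattacked in $G$, so $y\in E$. Then $E$ attacks $p$, and $c$ is unattacked in $G$. So $q\notin E$. If $y\in E$, then $e$ is in $G$ but has no target there. Five sets remain.

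| $E$ | Why $G$ is not vacuous |
|---|---|
| $\{e\}$ | $\{q,r,p\}$ is stable in $G$ |
| $\{r\}$ | $\{c,y\}$ is stable in $G$ |
| $\{e,r\}$ | $p$ is unattacked in $G$ |
| $\{v\}$ | $G^{\{e,r\}}$ is the 3-cycle $c,q,t$ |
| $\{e,v\}$ | $G^{\{r\}}$ is the 3-cycle $c,q,t$ |

The last two rows use (1) and Example 1. ∎

For Theorem 3 we need a cubical form of Sperner's lemma (cf. [15]), for which we include the standard parity proof. Let $P$ be a finite set whose elements are each declared even or odd. A *chain* for $Q\subseteq P$ is a sequence $W_0,\dots,W_{|Q|}$ of subsets of $Q$ with the following properties. It starts with the set of odd elements of $Q$ and ends with the set of even elements. Each step removes one odd element or adds one even element.

**Lemma 4.** *Let $\lambda:2^P\to P\cup\{*\}$ satisfy $\lambda(\emptyset)\ne *$ and $\lambda(W)\notin W$ for all $W$. Then some $Q\subseteq P$ has a chain whose set of labels is $Q\cup\{*\}$.*

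*Proof.* For $\ell\notin Q$, let $n(Q,\ell)$ be the number of chains for $Q$ with label set $Q\cup\{\ell\}$. After reversing the odd coordinates, the chains for $Q$ are the maximal simplices of the standard triangulation of $[0,1]^Q$.

For $Q\ne\emptyset$, count the pairs of a maximal simplex and one of its facets with label set $Q$. A simplex occurs in one pair if it is counted by some $n(Q,\ell)$, and in zero or two pairs otherwise. An interior facet with label set $Q$ occurs in two pairs, and a boundary facet in one.

In a boundary facet, some $q\in Q$ belongs to all vertices or to none. The first case is impossible when $q$ occurs as a label. The facets of the second kind are the chains for $Q\setminus\{q\}$. Hence
$$\sum_{\ell\notin Q}n(Q,\ell)\equiv\sum_{q\in Q}n(Q\setminus\{q\},q)\pmod 2.$$
Sum this over all $Q\neq\emptyset$. Each term $n(Q,\ell)$ with $Q\ne\emptyset$ and $\ell\ne *$ appears once on each side. What remains is $\sum_{Q\neq\emptyset} n(Q,*)\equiv n(\emptyset,\lambda(\emptyset))=1$. ∎

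**Proof of Theorem 3.** Let $c$ lie on all cycles of $F$, and suppose no set $E$ as claimed exists. In particular, $F$ has no stable extension. Redirect all attacks on $c$ to a new argument $\hat c$. The resulting AF $D$ is acyclic, and its paths from $c$ to $\hat c$ correspond to the cycles of $F$, with the same lengths. We regard single arguments as paths of length 0.

*Step 1: evaluating paths.* Let $\Pi$ be the set of paths of $D$ that start in $c$. For $\xi:\Pi\to\{0,\frac12,1\}$ and any path $\pi$ of $D$ with first argument $u$, define
$$[\pi]_\xi=\begin{cases}\xi(\pi)&\text{if }u=c,\\ 1-\max\{[u'\pi]_\xi\mid u'\to u\}&\text{otherwise,}\end{cases}$$
where $\max\emptyset=0$. The expression $[v]_\xi$ uses exactly the coordinates $\pi\in\Pi$ that end in $v$, each of them once. It is non-decreasing in those of even length and non-increasing in those of odd length.

Say that $\xi'$ *refines* $\xi$ if they agree wherever $\xi\ne\frac12$. Refinement preserves every value $[\pi]_\xi\neq\frac12$.

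Put $f(\xi)=[\hat c]_\xi$. If $\xi$ is constant with value $x\in\{0,1\}$ and $f(\xi)=x$, then the arguments of $F$ with value 1 form a stable extension. Therefore
$$f(\mathbf 0)=1,\qquad f(\mathbf 1)=0.\tag{3}$$

*Step 2: conflict-free sets from sets of paths.* Let $P$ consist of the paths in $\Pi$ that have positive length and do not end in $\hat c$. Declare them even or odd according to their length. Every path counts as a prefix of itself.

For $W\subseteq P$, put $\xi_W(\pi)=\frac12$ if no prefix of $\pi$ is in $W$. Otherwise put $\xi_W(\pi)=1$ if the shortest prefix in $W$ is even, and $\xi_W(\pi)=0$ if it is odd. Write $[\cdot]_W$ for $[\cdot]_{\xi_W}$, and note that $[c]_W=\frac12$. We need two facts.

(a) *If $\pi$ starts in $u$ and $[u]_W\ne\frac12$, then $[\pi]_W=[u]_W$.* The two expressions differ only in that each coordinate is replaced by its continuation along $\pi$. Continuing a path preserves a value of $\xi_W$ other than $\frac12$.

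(b) *For $v\ne c$, let $\kappa(v)=1-\max\{[u]_W\mid u\to v\}$. Then $[v]_W=\kappa(v)$, or else $v\neq\hat c$, $\kappa(v)=\frac12$ and $[v]_W=1$.* Indeed, $\kappa(v)$ is the expression $[v]_W$ with the last argument dropped from each coordinate $\pi$. Restoring that argument changes a coordinate only if $\pi\in W$. The change is then from $\frac12$ in the direction that raises the expression.

Let $E_W=\{v\in A\mid[v]_W=1\}$. By (b), an argument $v\neq c$ has value 0 iff $E_W$ attacks it. If $f(\xi_W)=\frac12$, then $E_W$ does not attack $c$ in $F$ either. In that case $E_W$ is conflict-free in $F$, and its reduct $G_W$ consists of the arguments of $F$ with value $\frac12$.

*Step 3: labels.* If $f(\xi_W)\ne\frac12$, put $\lambda(W)=*$. Otherwise, by our assumption, some argument $v$ of $G_W$ lies on no odd cycle of $G_W$.

We can choose $v\ne c$. For if $c$ lies on no odd cycle of $G_W$, then $G_W$ has no odd cycle at all, and by (b) it contains an attacker of $c$, which differs from $c$. Since $[v]_W=\frac12$, some $\pi\in P$ ending in $v$ has $\xi_W(\pi)=\frac12$. Put $\lambda(W)=\pi$.

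No prefix of $\lambda(W)$ is in $W$. By (3) we have $\lambda(\emptyset)\ne *$. Lemma 4 now gives a set $Q$ and a chain $W_0,\dots,W_m$ in which each label from $Q\cup\{*\}$ occurs exactly once.

*Step 4: a contradiction to (3).* For $q\in Q$, let $t(q)$ be the index $j$ with $\lambda(W_j)=q$. Let $t(c)$ be the index of the label $*$. For any other $\pi\in\Pi$, let $t(\pi)$ be the value of $t$ at the longest prefix of $\pi$ in $Q\cup\{c\}$. For $0\le j\le m+1$, define $\eta_j(\pi)=1$ if $t(\pi)<j$ and $\eta_j(\pi)=0$ otherwise. Then $\eta_0=\mathbf 0$ and $\eta_{m+1}=\mathbf 1$.

Both $\eta_j$ and $\eta_{j+1}$ refine $\xi_{W_j}$. To see this, let $\xi_{W_j}(\pi)=1$. Then $\pi$ has an even prefix $q\in W_j$, and $q\in W_i$ for all $i\ge j$. The longest prefix of $\pi$ in $Q$ has $q$ as a prefix, so it is not the label of any such $W_i$. Hence $t(\pi)<j$. Symmetrically, $\xi_{W_j}(\pi)=0$ implies $t(\pi)>j$.

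We show that $f(\eta_j)\le f(\eta_{j+1})$ for all $j\le m$. If $\lambda(W_j)=*$, both values equal $f(\xi_{W_j})$. Otherwise let $v$ be the last argument of $\lambda(W_j)$. Pass from $\eta_j$ to $\eta_{j+1}$ by raising the coordinates $\pi$ with $t(\pi)=j$ one at a time. Each such $\pi$ passes through $v$, and all intermediate maps refine $\xi_{W_j}$.

Suppose raising $\pi$ changes $f$. Then $\pi$ ends in $\hat c$, and the value of every suffix of $\pi$ changes. So all these suffixes have value $\frac12$ under $\xi_{W_j}$, and by (a) so do all arguments on $\pi$. Thus $\pi$ corresponds to a cycle of $G_{W_j}$ through $v$. By the choice of $v$ this cycle is even, so $f$ increases.

It follows that $f(\mathbf 0)\le f(\mathbf 1)$, which contradicts (3). ∎

## C Omitted Proofs of Section 4

**Proof of Lemma 3.** The AF $K$ consists of $p$, $q$ and the set $M'$ obtained from $M$ by removing the clauses satisfied by $\alpha$. The restriction to $M'$ contains $t$ and has no odd cycle. A non-empty conflict-free set $E$ is $\{p\}$, $\{q\}$ or a subset of $M'$.

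- If $E=\{p\}$, then $K^E$ is the single argument $q$.
- If $E=\{q\}$, then $K^E=K{\downarrow_{M'}}$, which has a non-empty stable extension.
- If $E\subseteq M'$ and $t\notin E$, then $K^E$ contains $p$ but not $q$. So $\{p\}$ is stable in $K^E$.
- If $E\subseteq M'$ and $t\in E$, then $K^E$ is a restriction of $K{\downarrow_{M'}}$. It is empty or has a non-empty stable extension.

This proves the first claim. It also shows that a stable extension of $K$ lies in $M'$ and contains $t$, and hence no clause. Such an extension contains one literal for each variable of $Y$ and attacks all remaining clauses, so it extends $\alpha$ to a model. Conversely, the true $Y$-literals of such a model together with $t$ form a stable extension. ∎

**Proof of Proposition 2.** Let $\sigma=\mathrm{vac}_{\mathsf{cf}}(\tau)$, and let $\mathcal V$ be the class of $\tau$-vacuous AFs. Note that $G\in\mathcal V$ iff $\emptyset\in\sigma(G)$. We claim that
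$$G\in\mathcal V\iff\text{no non-empty }E\in\mathsf{cf}(G)\text{ has }G^E\in\mathcal V.\tag{4}$$
The implication from right to left follows from existence.

Suppose the other implication fails. Then $\emptyset,E\in\sigma(G)$ for some $E\ne\emptyset$, which violates both I-maximality and meaningless reduct. To see that it violates modularization, take $v\in E$. The reduct of $\{d\}$ in $G_v$ is $G$, so $\{d\}\in\sigma(G_v)$. Modularization would give $E\cup\{d\}\in\sigma(G_v)$, but this set is not conflict-free.

By induction on the number of arguments, only one class satisfies (4). By (1), the class of $\mathsf{pr}^w$-vacuous AFs does. Hence $\sigma=\mathrm{vac}_{\mathsf{cf}}(\mathsf{pr}^w)=\mathsf{pr}^w$. ∎

## D Omitted Proofs of Section 5

**Proof of Proposition 3.** We may assume that $F$ has no self-attackers. If $E\subseteq S$, a layering of $E$ in $F$ restricts to one in $F{\downarrow_S}$. So $\mathsf{lay}$ is context-free.

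Each instance of (L1) or (L2) has the form $\rho(a)\ge\psi(\rho)$ with $\psi$ monotone. Start with $\rho=0$, and raise $\rho(a)$ by one whenever a condition at $a$ is violated. By monotonicity, the current map stays pointwise below every layering. Only the order of the values matters, so if a layering exists, there is one with all values below $|A|$. Within $|A|^2$ steps we therefore either find a layering or reach the value $|A|$ and reject. ∎

In the next three lemmas, all AFs are free of self-attackers. We call $\mathsf{loc}$-vacuous AFs *inert* and use two observations.

**(I1)** If $U$ is unattacked in $G$, then $G$ is inert iff $G{\downarrow_U}$ and $G-U$ are. This holds because the SCCs of $G$ are those of the two parts.

**(I2)** An inert AF $G$ has no non-empty admissible set. For if $S$ is one, choose an SCC $C$ that meets $S$ and is not reachable from any other SCC meeting $S$. Then $S\cap C$ is admissible in $G{\downarrow_C}$.

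**Lemma 5.** *On AFs without self-attackers, $\mathsf{lp}$ splits.*

*Proof.* We use the notation of Appendix A and may assume that $E$ is conflict-free. By (I1), $F^E$ is inert iff both $F_{(i)}^{E_i}$ are.

Any member of $E$ that attacks an argument of $F_{(i)}$ belongs to $E_i$. So a layering of $E$ restricts to layerings of $E_1$ and $E_2$.

Conversely, take layerings of $E_1$ and $E_2$, and add a constant to the second so that all its values exceed those of the first. We check that their union is a layering of $E$. Attacks within $F_{(1)}$ or within $F_{(2)}$ satisfy the conditions already. Any other attack $b\to a$ with $a\notin E^+$ has $a$ in $F_{(2)}$ and $b\in U\cup E_1^+$. If $b\in E_1^+$, then (L1) holds. Otherwise (L2) holds with strict inequality. ∎

**Lemma 6.** *If $S\in\mathsf{adm}(F)$ and $E\in\mathsf{lp}(F^S)$, then $S\cup E\in\mathsf{lp}(F)$.*

*Proof.* All attackers of $S$ are in $S^+$, so $S\cup E$ is conflict-free. Its reduct is $(F^S)^E$, which is inert. Extend a layering of $E$ by the value 0 on $S$, and consider an attack $b\to a$ with $a\notin(S\cup E)^+$. If $b\in S^+$, then (L1) holds. Otherwise both $a$ and $b$ are in $F^S$, and the conditions are inherited. ∎

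**Lemma 7.** *If $E'\in\mathsf{lay}(F)$ and $E\subsetneq E'$, then $F^E$ is not inert.*

*Proof.* Let $\rho$ be a layering of $E'$, and let $m$ be its minimum on $E'\setminus E$. Put
$$S=\{a\in E'\setminus E\mid\rho(a)=m\},\qquad U=\{a\text{ in }F^{E'}\mid\rho(a)<m\}.$$
These are disjoint sets of arguments of $F^E$, and $S\neq\emptyset$. Let $b$ be an argument of $F^E$ that attacks some $a\in S\cup U$.

If $E'$ attacks $b$, then (L1) gives an attacker $e\in E'$ of $b$ with $\rho(e)\le\rho(a)\le m$. Since $b\notin E^+$, we have $e\notin E$, so $\rho(e)\ge m$. Hence both $e$ and $a$ are in $S$.

If $E'$ does not attack $b$, then $b$ is in $F^{E'}$, because $E'$ does not attack $a$. Now (L2) gives $\rho(b)<m$, so $b\in U$.

Thus $U$ is unattacked in $F^E$, and $S$ is admissible in $F^E-U$. By (I2) and (I1), $F^E$ is not inert. ∎

**Proof of Theorem 5.** For conflict-free $E$ we have $(F^E)^\circ=(F^\circ)^E$. Hence $\mathsf{lp}(F)=\mathsf{lp}(F^\circ)$, which is neglection of self-attackers.

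Deleting self-attackers commutes with restrictions, and it maps unattacked sets to unattacked sets. It preserves admissible and stable sets. An argument defended by a conflict-free set is not self-attacking and remains defended. It therefore suffices to prove the other claims for AFs without self-attackers.

*Conflict-freeness* holds by definition.

*Existence* follows by induction on $|A|$. If $F$ has a non-empty admissible set, apply Lemma 6. If $F$ has an unattacked set other than $\emptyset$ and $A$, apply Lemma 5. Otherwise $F$ is empty, or it is a single SCC without non-empty admissible sets. Then $F$ is inert, and $\emptyset$ has a constant layering.

*Directionality* and the *separation property* follow from existence and Lemma 5, as noted in Appendix A.

By Lemma 6 and existence, every admissible set is contained in an extension. For a stable set the reduct is empty, so Lemma 6 gives *stable inclusion*.

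*I-maximality* is immediate from Lemma 7. With $E=\emptyset$, that lemma shows that an inert AF has no non-empty set with a layering. This gives *meaningless reduct*. *Modularization* follows, since the only extension of the reduct of an extension is $\emptyset$.

By (I2), every extension is undisputed. Finally, suppose an extension $E$ defends some $a\notin E$. Then $a\notin E^+$, because $E$ is conflict-free. So $a$ is an unattacked argument of $F^E$, which contradicts (I2). This gives *reinstatement*. ∎
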